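# A trichotomy for the combined complexity of stratified $\mathcal{ELI}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arpasi, Bednarczyk and Ortiz recently introduced $\mathcal{ELI}^\bot_\preceq$, a stratified Horn extension of DL-Lite whose instance queries rewrite into nested two-way regular path queries (N2RPQs). We ask how the cost of reasoning depends on the shape of the stratification. Besides its height, we consider its *width*, the largest number of concept names in a stratum with a recursive conjunction. We determine the combined complexity of instance checking under every bound on these two parameters. At any fixed positive height, it is PTime-complete for width one, PSpace-complete for width two, and ExpTime-complete for width three or more. At unbounded height, width one becomes PSpace-complete and nothing else changes. In particular, the PSpace upper bound announced for the whole logic fails unless PSpace = ExpTime. We also prove, unconditionally, that polynomial-size N2RPQ rewritings over consistent ABoxes are guaranteed in exactly the PTime-complete cases of this classification.

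## 1. Introduction

DL-Lite owes its place in ontology-mediated query answering to two properties: queries can be rewritten into a database language, and reasoning is tractable [2]. Its Horn extension $\mathcal{ELI}$ is PTime-hard in data complexity and ExpTime-complete in combined complexity [3, 4]. With the standardisation of graph query languages, logics between the two have become attractive.

Arpasi, Bednarczyk and Ortiz [1] proposed such a logic, $\mathcal{ELI}^\bot_\preceq$. A preorder divides the vocabulary into strata and keeps recursion within each stratum linear. They obtain NL data complexity through an exponential rewriting into N2RPQs. They also state that the combined complexity is PSpace-complete, with a sketch of the upper bound in which the height of the preorder limits the number of alternations. This suggests that shallow ontologies should be easy. Which stratifications really make reasoning easier than in $\mathcal{ELI}$, and which allow small rewritings?

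To our knowledge, this has not been studied. Lutz and Sabellek [5] classify $\mathcal{EL}$ queries by data complexity. Carral, Gruson and Manière [6] use a different stratification as a sufficient condition for rewritability, after an exponential elimination of existential axioms. The closest result is by Bienvenu, Calvanese, Ortiz and Šimkus [7], who show that answering N2RPQs under DL-Lite is ExpTime-hard by letting the query traverse a computation tree. We borrow that idea. However, their translation of queries into $\mathcal{ELI}$ uses axioms $\exists r.A\sqsubseteq B$ with distinct, mutually recursive $A$ and $B$, which stratification forbids. A related gap between PSpace and ExpTime separates the logics EF and CTL on pushdown systems [8].

In this paper, we show that the decisive parameter is the number of concept names that share a stratum with a recursive conjunction. Three such names, placed above one conjunction-free stratum, are as hard as all of $\mathcal{ELI}$. With two names, reasoning is in PSpace at every height. Without recursive conjunctions, each fixed height gives a logic that contains core DL-Lite and reachability axioms, has polynomial-time reasoning, and has polynomial rewritings over consistent ABoxes. Thus the PSpace bound of [1] holds up to width two and, unless PSpace = ExpTime, no further. The NL data complexity established there is unaffected.

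## 2. Preliminaries

**KBs.** We use the standard semantics of $\mathcal{ELI}^\bot$. The letter $s$ denotes a possibly inverted role, and $\bar s$ its inverse. A TBox $\mathcal T$ is in normal form, so its concept inclusions (GCIs) have the shapes
$$A\sqsubseteq B,\qquad A\sqcap B\sqsubseteq C,\qquad B\sqsubseteq\exists s.C,\qquad \exists s.D\sqsubseteq A,$$
where the letters stand for concept names, $\top$ or $\bot$. We call the first two kinds *local* and the third kind *generators*. We assume that $\top$ is never a conjunct and that $\bot$ occurs only as an entire right-hand side. We discard GCIs whose right-hand side is $\top$ or a conjunct of the left-hand side.

**Stratification.** An $\mathcal{ELI}^\bot_\preceq$-TBox comes with a preorder $\preceq$ on its concept names and roles, in which each role is equivalent to its inverse. Its equivalence classes are the *strata*. For convenience, we put $\top$ below all strata. Every GCI that does not mention $\bot$ must satisfy the following.

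- **(S1)** For $A\sqsubseteq B$: $A\preceq B$.
- **(S2)** For $A\sqcap B\sqsubseteq C$: $A\preceq C$ and $B\preceq C$, at least one of them strictly.
- **(S3)** For $B\sqsubseteq\exists s.C$: $B\preceq s$, and $B\preceq C$ unless $C=\top$.
- **(S4)** For $\exists s.D\sqsubseteq A$: $s\preceq A$. If $D\neq\top$, then also $s\preceq D$, and $D=A$ or $D\prec A$.

For $D=\top$, Definition 3.1 of [1] literally asks for $s\preceq\top$. We read it as $s\preceq A$, in agreement with Example 5.5 there. The TBoxes of Section 4 do not mention $\top$, so they are stratified under either reading.

**Automata and queries.** *Instance checking* asks whether $(\mathcal A,\mathcal T)\models A(a)$. The ABox $\mathcal A$, the TBox, its preorder and the query are all part of the input. We may assume that $A$ occurs in $\mathcal T$, and we ignore ABox symbols that do not.

An N2RPQ is a nested automaton that walks through the ABox. A transition follows a role, tests a concept name or $\top$, or tests whether an automaton of smaller nesting depth has an accepting run from the current individual. An automaton is a *rewriting* of $A$ under $\mathcal T$ if, on every ABox $\mathcal A$ consistent with $\mathcal T$, it has an accepting run from exactly those $a$ with $(\mathcal A,\mathcal T)\models A(a)$.

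**Derivations.** We use a standard consequence-based calculus (cf. [9]) for $\bot$-free TBoxes. The sets $M$ and $U$ below consist of concept names and tacitly contain $\top$. For a generator $g=(B\sqsubseteq\exists s.C)$, let
$$g(U):=\{\top,C\}\cup\{E\mid (\exists\bar s.D\sqsubseteq E)\in\mathcal T,\ D\in U\}.$$
This is what a successor created by $g$ receives from an element satisfying $U$. The relation $M\vdash A$ is the least one closed under three rules.

- **(init)** $M\vdash A$ if $A\in M$.
- **(loc)** $M\vdash A$ if $M$ derives every conjunct on the left of a local GCI with right-hand side $A$.
- **(child)** $M\vdash A$ if there are a generator $g=(B\sqsubseteq\exists s.C)$, a GCI $\exists s.D\sqsubseteq A$ and a set $U\ni B$ such that $M\vdash E$ for all $E\in U$, and $g(U)\vdash D$.

Let $\mathrm{cl}(M):=\{A\mid M\vdash A\}$. The next two lemmas are routine and are proved in Appendix A.

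**Lemma 2.1.** Let $\mathcal T$ be stratified and $\bot$-free.

1. $A\in\mathrm{cl}(M)$ if and only if $\mathcal T$ entails that the conjunction of $M$ is subsumed by $A$.
2. Let $(t_a)$ be the least family of sets that contains the concept assertions of $\mathcal A$, satisfies $\mathrm{cl}(t_a)=t_a$, and is closed under the GCIs $\exists s.D\sqsubseteq A$ along the edges of $\mathcal A$. Then $(\mathcal A,\mathcal T)\models A(a)$ if and only if $A\in t_a$.
3. If $\Lambda$ is downward closed under $\preceq$, then $\mathrm{cl}(M)\cap\Lambda=\mathrm{cl}(M\cap\Lambda)\cap\Lambda$. ◀

**Lemma 2.2.** From a stratified TBox $\mathcal T$ one can compute in polynomial time a stratified $\bot$-free TBox $\mathcal T'$ with a fresh name $F$, such that the following hold.

1. $\mathcal T'$ has at most two new strata, placed on top. Each new conjunction has both conjuncts strictly below its right-hand side.
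2. An ABox $\mathcal A$ without $\bot$ is inconsistent with $\mathcal T$ if and only if $(\mathcal A,\mathcal T')\models F(a)$ for some $a$.
3. On ABoxes consistent with $\mathcal T$, both TBoxes entail the same assertions over the old concept names. ◀

Consequently, instance checking takes polynomial time plus polynomially many evaluations of $\mathrm{cl}$. Saturating the calculus gives the familiar ExpTime upper bound.

## 3. Our Parameters and the Classification

**Definition 3.1.** The *height* $\mathrm{ht}(\alpha)$ of a concept name or role is the largest $k$ for which there is a chain $\alpha_0\prec\dots\prec\alpha_k=\alpha$ of concept names and roles. The height of $\mathcal T$ is the largest height of its symbols.

A GCI $A\sqcap B\sqsubseteq C$ is a *recursive conjunction* of a stratum if that stratum contains $C$ and one of $A,B$. The *width* of $\mathcal T$ is the largest number of concept names in a stratum with a recursive conjunction. If there is no such stratum, the width is $1$. ◀

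A stratum with a recursive conjunction has at least two names, so width one means that no conjunction is recursive. Other strata may be arbitrarily large. Height zero implies width one, by (S2).

**Example 3.2.** Core DL-Lite TBoxes have height zero, even when axioms $\exists s.A\sqsubseteq A$ are added. The TBox $\{\exists r.A\sqsubseteq A,\ \exists r.B\sqsubseteq B,\ A\sqcap B\sqsubseteq C\}$ can be given height one and width one. The TBox
$$\{\exists\mathit{train}.X\sqsubseteq X,\quad \exists\mathit{bus}.Y\sqsubseteq Y,\quad X\sqcap\mathrm{Hub}\sqsubseteq Y,\quad Y\sqcap\mathrm{Hub}\sqsubseteq X\}$$
describes journeys that change their means of transport only at hubs. It has width two, and a third means of transport would give width three. ◀

We can now state our main results. Let $h\in\{0,1,\dots,\infty\}$ and $w\in\{1,2,\dots,\infty\}$.

**Theorem 3.3.** Instance checking for $\mathcal{ELI}^\bot_\preceq$-TBoxes of height at most $h$ and width at most $w$ is complete, in combined complexity, for the following classes. ◀

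| | $h=0$ | $1\le h<\infty$ | $h=\infty$ |
|---|---|---|---|
| $w=1$ | PTime | PTime | PSpace |
| $w=2$ | PTime | PSpace | PSpace |
| $w\ge3$ | PTime | ExpTime | ExpTime |

**Theorem 3.4.** For each $(h,w)$ marked PTime, N2RPQ rewritings can be computed in polynomial time. For every other $(h,w)$, there are $\bot$-free TBoxes $\mathcal T_m$ within these bounds, of size polynomial in $m$, and a concept name whose N2RPQ rewritings under $\mathcal T_m$ all have size $2^{m^{\Omega(1)}}$. ◀

Sections 4–6 prove Theorem 3.3 row by row, starting from the bottom. Section 7 proves Theorem 3.4.

## 4. Width Three

We reduce from a convenient form of alternating computation.

**Definition 4.1.** A *program* $\Pi$ has finitely many *bits* and *labels*. A *configuration* $(q,M)$ consists of a label and a set of bits. One label is $\mathit{acc}$, and every other label carries one of the instructions below. The *winning* configurations form the least set that contains all $(\mathit{acc},M)$ and is closed under the following conditions.

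- $q$: **choose** among a list of moves $m=(\mathit{Del}_m,\mathit{Add}_m,q_m)$. Here $(q,M)$ wins if $(q_m,(M\setminus\mathit{Del}_m)\cup\mathit{Add}_m)$ wins for some listed $m$.
- $q$: **if** $P$ **then** $q'$. Here $(q,M)$ wins if $P\in M$ and $(q',M)$ wins.
- $q$: **both** $q',q''$. Here $(q,M)$ wins if $(q',M)$ and $(q'',M)$ win.

We require the targets $q',q''$ of **if** and **both** to be **choose** labels. This can be arranged by inserting moves that change no bits. ◀

Programs simulate polynomially space-bounded Turing machines. A bit $P_{i,\sigma}$ says that cell $i$ holds $\sigma$, and the label stores the state and head position $i$. The program chooses $\sigma$, tests $P_{i,\sigma}$, and executes the applicable transitions as moves, using **both** at universal states. Deciding whether a configuration wins is therefore ExpTime-hard [10], and PSpace-hard for programs without **both**.

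We build a TBox $\mathcal T_\Pi$ with two strata. The lower stratum generates a tree of configurations. It contains all roles, the bits, and the names $C_q$, $D_m$ and $L$, with the following GCIs.

- For each move $m$ of a **choose** label $q$: $\ C_q\sqsubseteq\exists r_m.D_m$ and $D_m\sqsubseteq C_{q_m}$, together with $D_m\sqsubseteq P$ for $P\in\mathit{Add}_m$, and $\exists\bar r_m.P\sqsubseteq P$ for $P\notin\mathit{Del}_m$.
- For $q$: **both** $q',q''$: $\ C_q\sqsubseteq\exists u.C_{q'}$ and $C_q\sqsubseteq\exists v.C_{q''}$.
- For $q$: **if** $P$ **then** $q'$: $\ C_q\sqsubseteq\exists u.C_{q'}$ and $\exists\bar t_P.C_q\sqsubseteq C_q$.
- For each bit $P$: $\ P\sqsubseteq\exists t_P.L$, and $\exists\bar s.P\sqsubseteq P$ for $s=u$, $s=v$ and all $s=t_{P'}$.

The upper stratum $\{X,Y,Z\}$ evaluates the tree. Informally, $X$ means that evaluation has started, $Y$ that it is half done, and $Z$ that it has succeeded. The local GCIs are
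$$Z\sqsubseteq Y,\qquad Y\sqsubseteq X,\qquad X\sqcap C_{\mathit{acc}}\sqsubseteq Z,\qquad Y\sqcap L\sqsubseteq Z.$$
Stratification forbids these names to turn into one another along an edge, but an edge may let one name pass down and a different one pass up. For each role name $s$ we add $\exists\bar s.\mathit{In}\sqsubseteq\mathit{In}$ and $\exists s.\mathit{Out}\sqsubseteq\mathit{Out}$, as follows.

| $s$ | $\mathit{In}$ | $\mathit{Out}$ |
|---|---|---|
| $r_m,\ t_P$ | $X$ | $Z$ |
| $u$ | $X$ | $Y$ |
| $v$ | $Y$ | $Z$ |

The TBox $\mathcal T_\Pi$ is stratified, with height one and width three.

**Lemma 4.2.** Let $\mathcal A=\{C_q(a),X(a)\}\cup\{P(a)\mid P\in M\}$. Then $(\mathcal A,\mathcal T_\Pi)\models Z(a)$ if and only if $(q,M)$ wins. ◀

*Proof.* For the "if" direction, we show by induction on winning configurations $(q,M)$ that, in any model, an element $d$ satisfying $C_q$, $X$ and $M$ satisfies $Z$. This is immediate for $\mathit{acc}$.

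- For **choose**, the $r_m$-successor for a winning move receives $X$ and the new configuration. It satisfies $Z$ by induction and passes $Z$ to $d$.
- For **both**, the $u$-successor satisfies $Z$ by induction, hence $Y$. The name $Y$ passes to $d$ and on to the $v$-successor. That element therefore satisfies $X$, hence $Z$ by induction, and passes $Z$ to $d$.
- For **if** $P$, we have $P\in M$. So $d$ has a $t_P$-successor $e$ satisfying $L$, $C_q$, $X$ and $M$. As in the previous case, $e$ receives $Y$ from its $u$-successor. Thus $e$ satisfies $Z$ and passes it to $d$.

For the converse, we construct a tree model with root $a$. Each node carries a configuration, possibly with a dummy label $*$, and the root carries the given one. A node carrying $(q,M)$ has the $r_m$-, $u$- and $v$-children prescribed by $q$, which carry the corresponding successor configurations. For each $P\in M$ it also has a $t_P$-child. This child carries $(q,M)$ if $q$ tests $P$, and $(*,M)$ otherwise. A node satisfies its bits, $C_q$ if its label is $q\ne *$, $D_m$ if it is an $r_m$-child, and $L$ if it is a $t_P$-child. This satisfies the lower stratum.

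Call a node *good* if it carries a winning configuration; dummy nodes are not good. The root is *active*. A child of an active node is active, unless it is a $v$-child whose $u$-sibling is not good. We interpret

- $X$ as the active nodes;
- $Y$ as the active nodes that are good, have a good $u$-child, or are $v$-children;
- $Z$ as the active good nodes.

The first three local GCIs clearly hold. We check the remaining GCIs.

- *$Y\sqcap L\sqsubseteq Z$.* An $L$-node is a $t_P$-child, so it has the bit $P$ and is not a $v$-child. If it has a good $u$-child, its label tests $P$, so it is good.
- *$X$ passes down $r_m$, $t_P$ and $u$.* This holds by the definition of active nodes.
- *$Z$ passes up $r_m$ and $t_P$.* A good $r_m$-child witnesses a winning move. A good $t_P$-child carries its parent's configuration. In both cases the parent is good.
- *$Y$ passes up $u$.* A $u$-child has a **choose** label, hence no $u$-child of its own. If it satisfies $Y$, it is therefore good, and its parent satisfies $Y$.
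- *$Y$ passes down $v$.* The parent has a **both** label, so it is not a $v$-child. If it satisfies $Y$, its $u$-child is therefore good. Its $v$-child is then active and satisfies $Y$.
- *$Z$ passes up $v$.* An active good $v$-child has a good $u$-sibling, so its parent is good.

We have obtained a model in which $a$ satisfies $Z$ only if $(q,M)$ wins. ∎

**Corollary 4.3.** Instance checking is ExpTime-hard at height one and width three, even with a single individual and without $\top$ or $\bot$. ◀

Hence the upper bound of [1, Theorem 6.2] fails unless PSpace = ExpTime. The step of its sketch that does not go through is the bound on alternations. The rule (child) can have two premises in the stratum of its conclusion, one about the parent and one about the child. In $\mathcal T_\Pi$ this happens at every **both** instruction.

## 5. Width Two

**Lower bound.** Suppose that $\Pi$ has no **both** instruction. Replace $X\sqcap C_{\mathit{acc}}\sqsubseteq Z$ by $C_{\mathit{acc}}\sqsubseteq Z$, and delete all other axioms mentioning $X$ or $v$. The proof of Lemma 4.2 applies with $X$ read as $\top$, since every node of the tree is now active. The upper stratum is $\{Y,Z\}$, so instance checking is PSpace-hard at height one and width two.

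**Upper bound.** We summarise excursions into the anonymous part by a binary relation on a stratum, as is customary for pushdown systems [11] and path queries [7]. The obstacle to computing this relation by reachability is transitivity. On two elements, however, every reflexive relation is already transitive.

Let $\mathcal T$ be $\bot$-free, and list its strata in an order compatible with $\preceq$. Fix a stratum $S$, let $N$ be its set of concept names, and let $\Lambda$ consist of $\top$ and all earlier strata. The *base* of a set $M$ is $\mathrm{cl}(M)\cap\Lambda$. There is a least base $\tau_0$, that of $\{\top\}$.

We consider only generators $g=(B\sqsubseteq\exists s.C)$ with $s\in\Lambda\cup S$. By (S3), either $B\in\Lambda$, and we call $g$ *outer*, or $B\in N$, and we call $g$ *inner*. For a base $\tau$, let $\tau^g$ be the base of $g(\tau)$.

If $g$ is inner, then $s\in S$. By (S3) and (S4), no concept name from $\Lambda$ then affects $g(\tau)$ or belongs to it. Hence
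$$g(\tau)=g(\tau_0)\quad\text{and}\quad\tau^g=\tau_0\qquad\text{for inner }g.\tag{1}$$

Let $\mathrm{dn}(s)$ be the set of $X\in N$ with $(\exists\bar s.X\sqsubseteq X)\in\mathcal T$, and let $\mathrm{up}(s):=\mathrm{dn}(\bar s)$. We write $H[K]$ for the image of a set $K$ under a relation $H$.

**Definition 5.1.** The relations $H_\tau\subseteq N\times N$ and sets $G_\tau\subseteq N$, indexed by bases, are the least ones closed under the rules below. Here $g=(B\sqsubseteq\exists s.C)$, and the names *returned* by $g$ are
$$\mathrm{ret}(g,\tau):=\{Z\in N\mid(\exists s.D\sqsubseteq Z)\in\mathcal T,\ D\in\tau^g\}\ \cup\ \Big(\mathrm{up}(s)\cap\big(G_{\tau^g}\cup H_{\tau^g}[g(\tau)\cap N]\big)\Big).$$

- **(ord)** $H_\tau$ is reflexive and transitive.
- **(test)** $(X,Z)\in H_\tau$ if $\mathcal T$ contains $X\sqsubseteq Z$, or contains $X\sqcap D\sqsubseteq Z$ (in either order) with $D\in\tau$.
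- **(loop)** $H_{\tau^g}\cap(\mathrm{dn}(s)\times\mathrm{up}(s))\subseteq H_\tau$ if $g$ is outer and $B\in\tau$.
- **(inner)** $\{B\}\times\mathrm{ret}(g,\tau_0)\subseteq H_\tau$ if $g$ is inner.
- **(seed)** $Z\in G_\tau$ if a local GCI with right-hand side $Z$ has all its conjuncts in $\tau$.
- **(outer)** $\mathrm{ret}(g,\tau)\subseteq G_\tau$ if $g$ is outer and $B\in\tau$.
- **(conv)** $H_\tau[G_\tau]\subseteq G_\tau$. ◀

Both $g(\tau)$ and $\tau^g$ are monotone in $\tau$. By induction on the rules, so are $H_\tau$ and $G_\tau$. The next lemma holds at every width.

**Lemma 5.2.** If $M$ has base $\tau$, then $\mathrm{cl}(M)\cap N=G_\tau\cup H_\tau[M\cap N]$. ◀

*Proof.* Write $\Phi(M)$ for the right-hand side. Each rule preserves the following invariant: in any model of $\mathcal T$, an element satisfying $\tau$ satisfies $G_\tau$, and it satisfies $Z$ whenever it satisfies some $X$ with $(X,Z)\in H_\tau$. For (loop), (inner) and (outer), this is seen by considering the successor required by $g$, which satisfies $g(\tau)$ and $\tau^g$. Thus $\Phi(M)\subseteq\mathrm{cl}(M)$.

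Conversely, we show by induction on derivations, for all $M$ simultaneously, that $M\vdash Z$ with $Z\in N$ implies $Z\in\Phi(M)$. Note that $\Phi(M)$ is closed under $H_\tau$, by (ord) and (conv). The case (init) follows from reflexivity. In the case (loc), at most one conjunct lies in $N$, and any other lies in $\tau$. So (seed) or (test) applies.

Suppose the last rule is (child), with $g=(B\sqsubseteq\exists s.C)$, the GCI $\exists s.D\sqsubseteq Z$ and the set $U$. Then $s\in\Lambda\cup S$ and $U\cap\Lambda\subseteq\tau$, and by induction $U\cap N\subseteq\Phi(M)$. Condition (S4) gives
$$g(U)\cap\Lambda\subseteq g(\tau),\qquad g(U)\cap N\subseteq(g(\tau)\cap N)\cup(U\cap\mathrm{dn}(s)).$$
In particular, the base of $g(U)$ is contained in $\tau^g$, by Lemma 2.1(3). If $D\in\Lambda$, it follows that $D\in\tau^g$. Otherwise $D=Z\in\mathrm{up}(s)$, and we apply the inductive hypothesis to $g(U)\vdash Z$, followed by monotonicity. Either way, one of two cases holds.

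- *$Z\in\mathrm{ret}(g,\tau)$.* If $g$ is outer, then $B\in\tau$, and (outer) gives $Z\in G_\tau$. If $g$ is inner, then $B\in\Phi(M)$, and (1) and (inner) give $(B,Z)\in H_\tau$.
- *$Z\in\mathrm{up}(s)$, and $(X,Z)\in H_{\tau^g}$ for some $X\in U\cap\mathrm{dn}(s)$.* Then $X\in\Phi(M)$, and it suffices to show $(X,Z)\in H_\tau$. For outer $g$, this is (loop). For inner $g$, it follows by monotonicity from $\tau^g=\tau_0\subseteq\tau$.

In both cases $Z\in\Phi(M)$. ∎

**Lemma 5.3.** For $\bot$-free TBoxes of width at most two, $\mathrm{cl}$ is computable in polynomial space. ◀

*Proof.* Assume a procedure that computes bases. We show how to compute $\mathrm{cl}(M)\cap N$ with additional space $p(|\mathcal T|)$, for a fixed polynomial $p$. Recursion over the strata then uses space at most $|\mathcal T|\cdot p(|\mathcal T|)$. By Lemma 5.2, it suffices to decide membership in $H_\tau$ and $G_\tau$.

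The pairs supplied by (inner) do not depend on $\tau$. Replace this rule by "$I\subseteq H_\tau$" for a stored set $I\subseteq N\times N$. Start with $I=\emptyset$, and repeatedly add to $I$ the pairs that (inner) yields from the least solution for the current $I$. After at most $|N|^2$ increases, we have the least solution of the original rules. So we may assume that $I$ is fixed.

Now the rules for $H$ do not mention $G$, and there are two cases.

- *$S$ has no recursive conjunction.* Then every $H_\tau$ is the reflexive transitive closure of $I$ and the inclusions $X\sqsubseteq Z$ within $N$. Indeed, this constant family satisfies (loop) trivially.
- *$|N|\le2$.* Then transitivity can be dropped from (ord). Thus $(X,Z)\in H_\tau$ if and only if a sequence of steps $\sigma\to\sigma^g$, each permitted by (loop) for $(X,Z)$, leads from $\tau$ to a base at which reflexivity, (test) or $I$ supplies the pair. This is reachability in a graph of bases.

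Once $H$ can be tested, each way of placing a name in $G_\tau$ uses at most one other membership in $G$. So membership in $G$ is reachability in a graph of pairs $(\tau,Z)$.

The vertices of both graphs have polynomial size. Their edges are tested using the procedure for bases and, for the second graph, the procedure for $H$. Savitch's theorem gives the required bound on the additional space. ∎

Lemma 2.2 does not increase the width, so instance checking is in PSpace for width at most two, at any height.

## 6. Width One

**Lower bounds.** At unbounded height, PSpace-hardness follows from the QBF reduction of [1]. Appendix B gives the variant that we need in Section 7, and proves PTime-hardness at height zero.

**Upper bound.** Let $\mathcal T$ be $\bot$-free, of width one and height $h$. We show that every consequence of a set $M$ already follows from at most $2^h$ of its names, however deep the derivation goes into the anonymous part.

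Give a concept name the *weight* $\mathrm{wt}(A):=2^{\mathrm{ht}(A)}$, let $\mathrm{wt}(\top):=0$, and extend weights to sets by summation. A rule $U\to A$ is *light* if $\mathrm{wt}(U)\le\mathrm{wt}(A)$. Every local GCI is a light rule, because no conjunction is recursive. For a set $R$ of rules, let $R(M)$ be the closure of $M$ under $R$.

**Definition 6.1.** Let $R$ be the least set that contains the local GCIs and every light rule $U\to A$ with the following property: there are a generator $g=(B\sqsubseteq\exists s.C)$ with $B\in U$ and a GCI $\exists s.D\sqsubseteq A$ with $D\in R(g(U))$. ◀

A light rule has at most $2^h$ concept names on its left. Hence $R$ is computable in time $|\mathcal T|^{O(2^h)}$.

**Lemma 6.2.** $\mathrm{cl}(M)=R(M)$ for every $M$. ◀

*Proof.* Every rule of $R$ is entailed by $\mathcal T$, so $R(M)\subseteq\mathrm{cl}(M)$. As all rules are light, induction on the closure gives:

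$(\ast)$ If $A\in R(M)$, then $A\in R(M')$ for some $M'\subseteq M$ with $\mathrm{wt}(M')\le\mathrm{wt}(A)$.

We prove by induction on derivations that $M\vdash A$ implies $A\in R(M)$. Only (child) needs an argument. Let it use $g=(B\sqsubseteq\exists s.C)$, the GCI $\exists s.D\sqsubseteq A$ and the set $U$. By induction, $U\subseteq R(M)$ and $D\in R(g(U))$. Use $(\ast)$ to choose $M'\subseteq g(U)$ with $D\in R(M')$ and $\mathrm{wt}(M')\le\mathrm{wt}(D)$.

Assign a *source* $E^\circ\in U$ to each concept name $E\in M'$. If $E=C$, let $E^\circ=\top$. Otherwise, choose $E^\circ$ so that $\exists\bar s.E^\circ\sqsubseteq E$ is in $\mathcal T$. In all cases $\mathrm{wt}(E^\circ)\le\mathrm{wt}(E)$. Moreover,
$$E^\circ\ne E\quad\text{implies}\quad\mathrm{wt}(E^\circ)+\mathrm{wt}(B)\le\mathrm{wt}(E).\tag{2}$$
Indeed, if $E^\circ=\top$, then $B\preceq E$ by (S3) and (S4). Otherwise $B\preceq s\preceq E^\circ\prec E$.

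Let $U'\subseteq U$ consist of $B$ and all sources. Then $M'\subseteq g(U')$. If $U'\to A$ is light, it therefore belongs to $R$, and we are done. There are four cases.

- If $D=\top$, there are no sources, and $B\preceq s\preceq A$. So the rule is light.
- If $D$ is a concept name with $D\prec A$, then $B\preceq s\preceq D$. So $\mathrm{wt}(U')\le2\,\mathrm{wt}(D)\le\mathrm{wt}(A)$.
- If $D=A$ and $E^\circ\ne E$ for some $E$, then (2) gives $\mathrm{wt}(U')\le\mathrm{wt}(M')\le\mathrm{wt}(A)$.
- If $D=A$ and $E^\circ=E$ for all $E$, the successor is unnecessary. We have $M'\subseteq U\subseteq R(M)$, so $A\in R(M')\subseteq R(M)$. ∎

Lemma 2.2 raises the height by at most two. Instance checking is therefore in PTime for width one and any fixed height. This completes the proof of Theorem 3.3.

## 7. Size of Rewritings

**Lower bound.** We follow the method of Kikot, Kontchakov, Podolskii and Zakharyaschev [12], which turns rewritings into monotone circuits. By Alon and Boppana [13], there is a function $k=k(m)\le m$ such that monotone circuits detecting a $k$-clique in an $m$-vertex graph need size $2^{m^{\Omega(1)}}$.

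Represent a graph by assertions $P_{yz}(a)$, one for each edge $\{y,z\}$, on a single individual $a$. We give two TBoxes of size polynomial in $m$. Each entails its query exactly when there is a $k$-clique, once a fixed initial assertion about $a$ is added.

- *Height one, width two.* Take a program that, for each $i\le k$, chooses a vertex $y$ and sets a bit $S_{i,y}$. For each pair $i<j$, it then chooses $y\ne z$ and tests $S_{i,y}$, $S_{j,z}$ and $P_{yz}$. Finally it accepts. Apply the lower-bound construction of Section 5.
- *Width one, unbounded height.* Apply Lemma B.2 to the formula
$$\exists\mathbf x_1\dots\exists\mathbf x_k\ \bigwedge_{i<j}\ \bigvee_{y\ne z}(\mathbf x_i=y\wedge\mathbf x_j=z\wedge P_{yz}),$$
where each $\mathbf x_i$ is a block of variables encoding a vertex in binary.

Every pair $(h,w)$ not marked PTime admits one of these TBoxes.

The ABoxes have no edges, so a rewriting can use only its test transitions. Acceptance is then reachability in its state graph, with edges enabled by input assertions or by nested automata. Reachability has monotone circuits of polynomial size. Composing one such circuit per automaton, we turn a rewriting of size $n$ into a monotone circuit of size $n^{O(1)}$ for $k$-clique. This works even if nested automata are shared. Hence $n\ge2^{m^{\Omega(1)}}$.

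**Upper bound.** Let $\mathcal T$ have width one and fixed height. By Lemma 2.2 we may assume that it is $\bot$-free. By Lemmas 2.1 and 6.2, the entailed assertions are obtained by applying $R$ at individuals and the GCIs $\exists s.D\sqsubseteq E$ along ABox edges.

We define an automaton $\mathfrak A_A$ by induction on $j=\mathrm{ht}(A)$, reading the test $\mathfrak A_\top?$ as $\top?$. Its states are the concept names of height $j$, an accepting state $f$, and intermediate states. The initial state is $A$. From a state $E$ there are:

- a transition to $f$ labelled $E?$;
- a transition to $E'$ labelled $\top?$, for each rule $U\to E$ of $R$ in which $U$ contains a name $E'$ of height $j$ (by lightness, $U$ contains no other name);
- a path to $f$ performing the tests $\mathfrak A_D?$ for all $D\in U$, for each other rule $U\to E$ of $R$;
- a loop labelled $s$, for each GCI $\exists s.E\sqsubseteq E$;
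- a path to $f$ labelled $s$ and then $\mathfrak A_D?$, for each GCI $\exists s.D\sqsubseteq E$ with $D\ne E$.

All nested tests concern $\top$ or names of smaller height. The five items are exactly the possible last steps in deriving $E$ at an individual. Induction on derivations and on runs therefore shows that $\mathfrak A_A$ is a rewriting of $A$. Each automaton has polynomially many transitions and the nesting depth is bounded. So the construction takes polynomial time, even with all nested automata written out. This proves Theorem 3.4.

## 8. Conclusions and Future Work

We have classified instance checking in $\mathcal{ELI}^\bot_\preceq$ under all bounds on height and width. Stratification alone leaves the combined complexity of $\mathcal{ELI}$ unchanged. Width two lowers it to PSpace, and width one at fixed height gives both tractable reasoning and polynomial rewritings.

We leave open how the table changes for conjunctive queries and with role hierarchies. Our bounds also refer to a given TBox and preorder. It would be useful to know whether one can compute the least width of a stratified TBox that defines the same instance query.

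## References

1. J. Arpasi, B. J. Bednarczyk, M. Ortiz. A Horn extension of DL-Lite with NL data complexity. DL 2026. arXiv:2605.13367.
2. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. J. Autom. Reasoning 39, 2007.
3. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Data complexity of query answering in description logics. Artif. Intell. 195, 2013.
4. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope further. OWLED 2008.
5. C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533.
6. D. Carral, C. Gruson, Q. Manière. A general sufficient condition for rewriting Horn-ALCHI atomic queries into GQL. ISWC 2026. arXiv:2608.04945.
7. M. Bienvenu, D. Calvanese, M. Ortiz, M. Šimkus. Nested regular path queries in description logics. KR 2014. arXiv:1402.7122.
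8. I. Walukiewicz. Model checking CTL properties of pushdown systems. FSTTCS 2000.
9. Y. Kazakov. Consequence-driven reasoning for Horn SHIQ ontologies. IJCAI 2009.
10. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28, 1981.
11. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
12. S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Exponential lower bounds and separation for query rewriting. ICALP 2012.
13. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. Combinatorica 7, 1987.

## A. Appendix on Derivations

*Proof of Lemma 2.1.* The rules are sound, which gives one direction of (1) and of (2). For the other directions, we define an interpretation $\mathcal I$. Its elements are the individuals $a$, labelled by $t_a$, and the sets $\mathrm{cl}(M)$, labelled by themselves. Concept names are interpreted by the labels. A pair $(d,e)$ belongs to $s^{\mathcal I}$ if and only if

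- for every GCI $\exists s.D\sqsubseteq A$, if $e$ has $D$ then $d$ has $A$; and
- for every GCI $\exists\bar s.D\sqsubseteq A$, if $d$ has $D$ then $e$ has $A$.

This definition respects inverses. It satisfies the ABox and all GCIs of the form $\exists s.D\sqsubseteq A$. Local GCIs hold by (loc). If an element has label $t\ni B$ and $g=(B\sqsubseteq\exists s.C)$, then $\mathrm{cl}(g(t))$ is an $s$-successor satisfying $C$: the first condition follows from (child) with $U=t$, and the second from the definition of $g(t)$. Thus $\mathcal I$ is a model, and it refutes every underivable subsumption and assertion.

For (3), we show by induction that $M\vdash A$ with $A\in\Lambda$ implies $M\cap\Lambda\vdash A$. The cases (init) and (loc) are immediate. In (child), (S3) and (S4) give $B,D\in\Lambda$ and $g(U)\cap\Lambda\subseteq g(U\cap\Lambda)$. By induction and monotonicity of $\mathrm{cl}$, the rule applies with $U\cap\Lambda$ in place of $U$. ∎

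*Proof of Lemma 2.2.* Replace each GCI $\exists s.D\sqsubseteq\bot$ by $D\sqsubseteq D'$ and $\exists s.D'\sqsubseteq\bot$, with $D'$ fresh. Then replace $\bot$ by $F$, and add $\exists s.F\sqsubseteq F$ for all roles $s$ of $\mathcal T$ and their inverses. Put the names $D'$ in a new top stratum and $F$ in another above it. This gives (1). As usual, fresh names do not occur in ABoxes.

Any model of $\mathcal T$ becomes a model of $\mathcal T'$ when $D'$ is interpreted as $D$ and $F$ as the empty set. Conversely, suppose that no $F(a)$ is entailed, and take the model $\mathcal I$ above for $\mathcal T'$. No edge joins an element with $F$ to one without $F$. Deleting the elements with $F$ therefore leaves a model of $(\mathcal A,\mathcal T)$ in which each individual $a$ satisfies exactly $t_a$. This proves (2) and (3). ∎

## B. Appendix on Width One

**Lemma B.1.** Instance checking is PTime-hard at height zero, under logspace reductions. ◀

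*Proof.* We reduce from the monotone circuit value problem. Give each inner gate $p$ two sets of inputs, so that $p$ is true if and only if some *first* input and some *second* input are true. For an AND gate these sets are singletons, and for an OR gate they coincide.

For each true input gate $p$, add $G_p\sqsubseteq T_p$. For each inner gate $p$, first input $q$ and second input $q'$, add
$$G_p\sqsubseteq\exists u_p.G_q,\qquad T_q\sqsubseteq W_p,\qquad\exists u_p.W_p\sqsubseteq W_p,$$
$$W_p\sqsubseteq\exists v_p.G_{q'},\qquad T_{q'}\sqsubseteq T_p,\qquad\exists v_p.T_p\sqsubseteq T_p.$$
All symbols form one stratum. If $p$ is true, then $G_p\sqsubseteq T_p$ is entailed, by induction on the circuit and by applying the six GCIs in order.

For the converse, take an element $\omega$ that satisfies all concept names and has a loop for every role. Let $e_p=\omega$ for true gates $p$. For a false gate $p$, let $e_p$ be a new element that satisfies only $G_p$, and also $W_p$ if $p$ has a true first input. Give it a $u_p$-edge to $e_q$ for each first input $q$. If it satisfies $W_p$, give it a $v_p$-edge to $e_{q'}$ for each second input $q'$; all these inputs are false. This is a model in which $e_p$ satisfies $G_p$ but not $T_p$, for each false $p$. So $G_p(a)$ entails $T_p(a)$ exactly when $p$ is true. ∎

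**Lemma B.2** (after [1, Section 6]). Let $\varphi=Q_1x_1\dots Q_nx_n\,\psi$, where $\psi$ is quantifier-free, in negation normal form, and contains its free variables only positively. One can construct in polynomial time a $\bot$-free TBox $\mathcal T$ of width one with the following property. For every set $M$ of free variables, $\mathcal T$ and the ABox $\{L_0(a)\}\cup\{P(a)\mid P\in M\}$ entail $E_0(a)$ if and only if $\varphi$ holds when exactly the free variables in $M$ are true. ◀

*Proof.* The bottom stratum contains the free variables and the symbols $L_i$, $r_{i,b}$ and $V_{i,b}$, where $V_{i,b}$ stands for the literal $x_i=b$. For $1\le i\le n$ and $b\in\{0,1\}$, add
$$L_{i-1}\sqsubseteq\exists r_{i,b}.L_i,\qquad\exists\bar r_{i,b}.\top\sqsubseteq V_{i,b},\qquad\exists\bar r_{i,b}.W\sqsubseteq W,$$
where $W$ ranges over the free variables and all $V_{j,c}$.

Give each compound subformula of $\psi$ a name, derived from the names of its two children by one conjunction or by two inclusions. Let $E_n$ be the name of $\psi$. Add $\exists r_{i,b}.E_i\sqsubseteq E_{i,b}$. If $Q_i=\forall$, add $E_{i,0}\sqcap E_{i,1}\sqsubseteq E_{i-1}$. Otherwise add $E_{i,b}\sqsubseteq E_{i-1}$ for both $b$. These dependencies are acyclic, so each new name can have its own stratum, and no conjunction is recursive.

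The universal model is the binary tree of assignments to $x_1,\dots,x_n$, with $M$ true at every node. By downward induction on $i$, a node of depth $i$ satisfies $E_i$ if and only if its assignment satisfies $Q_{i+1}x_{i+1}\dots Q_nx_n\,\psi$. The case $i=0$ is the claim. ∎
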